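# ReBatch: Optimal Fairness Certification of DPSGD without Held-Out Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the population fairness of a model trained by differentially private stochastic gradient descent (DPSGD) can be certified from its training run alone. At a constant privacy budget, the training and population values of a fairness metric can differ by a constant, so generalization bounds leave a slack that does not vanish. We introduce ReBatch, an expected polynomial-time procedure that uses the privacy noise to remove this slack. It resamples the batches that could have produced each noisy gradient and reweights the training records accordingly. Training is unchanged. After $\kappa\ge1$ epochs at a constant budget, ReBatch estimates the released model's population rate on a group of $n$ records with error $O(\sqrt{\kappa/n})$, for every data distribution, architecture and dimension. We prove a matching lower bound for $\kappa\le n/\log^2 n$. Privacy alone does not give this rate: with full batches at the same budget, every procedure has worst-case error $\Omega(1/\log n)$.

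## I. Introduction

An organization that trains a model on personal data may have to establish both that the model protects its training records and that it treats protected groups alike. Differential privacy (DP) is proved from the training algorithm. Group fairness depends on the population and must be measured. Records from a small group are then needed twice, once for learning and once for measurement.

Tran et al. [1] proposed, in FairDP, that the noise added for privacy should also certify fairness. They give two certificates. The first (their Theorem 2) confines every acceptance probability to an interval of length $\tau$ around $1/2$. This also limits the accuracy of the certified predictor to $(1+\tau)/2$. The second (their Proposition 3) is much tighter. It evaluates the model on its training records and applies Hoeffding's inequality.

Hoeffding's inequality requires the model to be independent of those records. DP bounds the effect of the dependence by a quantity of order $\epsilon$ [5]–[7], which is a constant at the budgets used in practice. For general DPSGD runs this constant gap does occur (Proposition 6). The central question therefore remains: *can the noise of a private training run yield a valid, tight certificate for the released model when no record is set aside?*

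There are two difficulties. **(1)** The certificate must describe the model actually released, so retraining and cross-validation do not apply. **(2)** Correcting the bias of each record is not enough, because the corrections are dependent and their errors need not average out.

**Contributions.** We answer the question and find the optimal rate. Consider $T$ steps with sampling rate $q\le1/2$ and noise scale $\sigma\ge1$. Let $\kappa=Tq$ be the number of epochs and $\mu=q\sqrt T/\sigma$ the usual privacy parameter.

First, ReBatch estimates the population mean of any bounded statistic of the released model, on a group of $n$ records, with error
$$e^{O(\mu^2)}\cdot O\big(\sqrt{(1+\kappa)/n}\big)$$
(Theorem 1). This gives certificates for demographic parity, equality of opportunity and equality of odds (Theorem 4), as well as for test error. No convexity, smoothness or capacity assumption is made. At a constant budget, the run is worth a validation set of about $n/\kappa$ records, although in expectation at most $ne^{-\kappa}$ records go unsampled.

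Second, this rate is optimal, even for an auditor who sees every batch and noise vector (Theorem 5). The same theorem shows that subsampling is necessary for any polynomial rate. Finally, certification becomes impossible once $\mu^2$ exceeds a constant multiple of $\log n$ (Proposition 6).

## II. Background

The dataset $D=(z_1,\dots,z_n)$ consists of independent records $z_i=(x_i,a_i,y_i)\in\mathcal Z$ from an unknown distribution $P$. Here $x_i$ is a feature vector, $a_i\in[K]$ a protected attribute and $y_i\in\{0,1\}$ a label.

We write $\Phi$ for the standard normal distribution function, $\preceq$ for the positive semidefinite (PSD) order, and $\circ$ or $\bigodot$ for entrywise matrix products. We repeatedly use Schur's theorem that an entrywise product of PSD matrices is PSD.

**Group Fairness.** Partition $\mathcal Z$ into a finite set $\mathcal C$ of *cells*. Let $I_c$ index the records in cell $c$, and let $n_c=|I_c|$. For $h:\mathcal Z\to[0,1]$, put
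$$p_c(h)=\mathbb E_{z\sim P}[h(z)\mid z\in c].$$
For fairness, $h(z)$ is the probability that the model accepts $x$. It can equally be a bounded loss.

**Definition 1.** Given a symmetric set $\mathcal P$ of pairs of cells, the unfairness of $h$ is
$$\mathcal F(h)=\max_{(c,c')\in\mathcal P}\,[p_c(h)-p_{c'}(h)].$$

Cells given by $a$ yield demographic parity. Cells given by $(a,y)$, compared at $y=1$ or at each value of $y$, yield equality of opportunity or equality of odds. Our guarantees hold conditionally on which cell each record belongs to. We assume $n_c\ge1$ for every cell.

**DPSGD.** We use the general form of the algorithm that standard privacy accounting covers [2].

**Definition 2.** At step $t=1,\dots,T$, a *trainer* uses $s_1,\dots,s_{t-1}$ and its own randomness to choose a map $g_t:\mathcal Z\to\mathbb R^r$ with $\|g_t(z)\|\le1/\sigma$ for all $z$. It receives
$$s_t=\sum_{i=1}^n b_{t,i}\,g_t(z_i)+\xi_t, \tag{1}$$
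where the $b_{t,i}\sim\mathrm{Bernoulli}(q)$ and $\xi_t\sim\mathcal N(0,I_r)$ are fresh and independent. It then chooses $h$ from the *transcript* $S=(s_1,\dots,s_T)$ and its own randomness.

For ordinary DPSGD, $g_t$ is the gradient clipped at norm $C$ and divided by $C\sigma$. For the group-wise training of [1], place this vector in the block of coordinates belonging to the record's group. Weight clipping, model averaging, Adam and ensembling are functions of the transcript.

Updates must be normalized by a fixed number, such as a nominal batch size. Realized batch sizes are not part of the transcript, and exposing them also changes the privacy analysis [21].

**Differential Privacy.** A mechanism is $(\epsilon,\delta)$-DP if adding or removing one record changes the probability of any output event by at most a factor $e^\epsilon$ and an additive $\delta$ [3]. In the usual regime, the budget of DPSGD is governed by $\mu$ below [2], [4]. By a *constant budget* we mean that $\mu$ lies between two positive constants. Set
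$$\kappa=Tq,\qquad \mu=\frac{q\sqrt T}{\sigma},$$
and, for $q<1$,
$$\rho=\frac{Tq^2(e^{2/\sigma^2}-1)}{(1-q)^3},\qquad \Lambda=\Big(1+\frac{\kappa}{(1-q)^2}\Big)e^{1+\rho}. \tag{2}$$
For small $q$ and large $\sigma$, we have $\rho\approx2\mu^2$. Whenever $q\le1/2$ and $\sigma\ge1$, we have $\rho\le52\mu^2$.

**Certification.** The *log* of a run consists of $D$, all triples $(g_t,b_t,\xi_t)$, and $h$. An *auditor* is a randomized function of the log. Its guarantee must hold for every $P$ and every trainer.

## III. Related Works

DP bounds the difference between training and population averages [5], [6]. Kulynych et al. [7] give the tight bound $(e^\epsilon-1+2\delta)/(e^\epsilon+1)$ on its expectation and apply it to group disparities. Lampert, Cairney-Leeming and Zakerinia [8] obtain numerically non-vacuous risk certificates for DPSGD through max-information. Blanc [9] shows that subsampling controls bias when answers carry few bits. These results bound the error of the unweighted training average. At a constant budget, that error need not vanish as $n$ grows, so we change the estimator.

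Hou and Zhang [12] obtain finite-sample fairness by post-processing on data independent of the base model. Private fair classifiers with statistical guarantees are constructed in [13], [14]. Mangold et al. [15] compare the fairness of private and non-private models. Our task is to certify an arbitrary DPSGD model without modifying it.

ReBatch builds on several statistical ideas. Evaluating a model on unsampled records is out-of-bag estimation [16]. Removing a record by likelihood-ratio weighting is importance-sampling cross-validation [17]. Selective inference and data fission use added noise to reserve information for later inference [18], [19]. Our variance calculation uses a variational principle for reversible chains in the style of Kipnis and Varadhan [20]. The new ingredients are the matrix inequalities of Lemmas 2 and 3, which control the dependence among all weights through an adaptive run.

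As in lower bounds for adaptive data analysis [10], [11], our hard trainers may depend on $P$. Those bounds concern answers given during an interaction. Our auditor answers only after seeing the whole run, which calls for a different construction.

## IV. Certified Fairness without Held-Out Data (ReBatch)

### A. Posterior Resampling of Batches

Fix one step and write $g_i=g_t(z_i)$ and $s=s_t$. Because of the noise, many batches could have produced $s$. Their posterior distribution on $\{0,1\}^n$ is
$$\pi(b)\propto q^{|b|}(1-q)^{n-|b|}\exp\Big(-\tfrac12\Big\|s-\sum_i b_ig_i\Big\|^2\Big). \tag{3}$$
Write $\pi[\cdot]$ for expectation under $\pi$, and define
$$o_i(b)=\frac{1-b_i}{1-q},\qquad L_i(b)=\exp\Big(\Big\langle s-\sum_{j\ne i}b_jg_j,\;g_i\Big\rangle-\tfrac12\|g_i\|^2\Big).$$

Changing $b_i$ from $0$ to $1$ multiplies $\pi(b)$ by $qL_i/(1-q)$. Consider the continuous-time Markov chain in which record $i$ leaves the batch at rate $1-q$ and enters it at rate $qL_i(b)$. This chain is reversible with respect to $\pi$. The true batch is an exact draw from $\pi$, so a chain started there is stationary.

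> **Algorithm 1: ReBatch**
>
> **Input:** the log of a run with $0<q<1$.
>
> 1. Set $\ell=3\kappa/(1-q)$.
> 2. For each step $t$, independently:
>    - Run the chain for $(g_t,s_t)$ for time $\ell$, starting at $b(0)=b_t$.
>    - Set $v_{t,i}=\ell^{-1}\int_0^\ell o_i(b(u))\,du$ for every $i$.
> 3. Set $W_i=\prod_t v_{t,i}$ and $Z_c=\sum_{i\in I_c}W_i$.
> 4. **Return** $\hat p_c=Z_c^{-1}\sum_{i\in I_c}W_i\,h(z_i)$ for each cell, with $\hat p_c=1/2$ if $Z_c=0$.

The algorithm evaluates $nT$ gradients. At stationarity, entries and exits are equally frequent, so the expected total number of jumps is $2q(1-q)n\ell T=6\kappa^2n$. Each jump costs $O(nr)$ arithmetic operations. The analysis does not require the chains to mix.

### B. Accuracy Guarantee

**Theorem 1.** *For every distribution, trainer, $q\in(0,1)$, $\sigma>0$ and cell $c$,*
$$\mathbb E\Big[\Big(\sum_{i\in I_c}W_i\big(h(z_i)-p_c(h)\big)\Big)^2\Big]\le\Lambda n_c,\qquad \mathbb E\big[(Z_c-n_c)^2\big]\le\Lambda n_c. \tag{4}$$
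*Consequently,*
$$\sqrt{\mathbb E\big[(\hat p_c-p_c(h))^2\big]}\le2\sqrt{\Lambda/n_c}.$$

The proof compares the second moments of the weights with the likelihood ratios for deleting two records. Lemma 2 makes this comparison for one step. Its error matrix is dominated by a diagonal matrix with entries of order $q$, while its own diagonal is only of order $q^2$. Lemma 3 uses both facts to show that the errors accumulate linearly in $\kappa$.

**Lemma 2.** *Fix $g_1,\dots,g_n$ of norm at most $1/\sigma$. Given $s$, let $v$ be the time average of $o$ along the stationary chain on $[0,\ell]$, and let $V=\mathbb E[vv^\top\mid s]$. There are symmetric matrices $U,N$ and a diagonal matrix $G$, all functions of $(g,s)$, such that*
$$V\preceq U+N,\qquad 0\preceq N\preceq G,\qquad U_{ij}=\pi[o_io_j]\quad(i\ne j).$$
*If $s$ is drawn as in (1), then*
$$\mathbb E\,G_{ii}\le\frac q{(1-q)^2},\qquad \mathbb E[U_{ii}+2N_{ii}]\le1+\frac{1+\rho}T. \tag{5}$$

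*Proof.* **Two moment matrices.** For any function $\varphi$ that does not depend on $b_i$, (3) gives
$$\pi[b_i\varphi]=q\,\pi[o_iL_i\varphi]. \tag{6}$$
Let $\mathcal L$ be the generator of the chain, and put
$$d_i=-\mathcal Lo_i=q\,o_iL_i-b_i.$$
Then (6) says that $\pi[d_i\varphi]=0$. Hence $\Gamma=\pi[d\,o^\top]$ is diagonal, with
$$\Gamma_{ii}=q\,\pi[o_i^2L_i]=\frac{\pi[b_i]}{1-q}.$$

Next we compute $R=\pi[dd^\top]$. Define the PSD matrices
$$\Psi_{ij}=\langle g_i,g_j\rangle,\qquad M_{ij}=q^2\pi[o_iL_i\,o_jL_j].$$
For $i\ne j$, write $L_j=L_j^0e^{-b_i\Psi_{ij}}$, where $L_j^0$ does not depend on $b_i$. Applying (6) to $\varphi=o_jL_j^0$ gives $q\,\pi[b_io_jL_j]=e^{-\Psi_{ij}}M_{ij}$. Since $\pi[d_ib_j]=0$,
$$R_{ij}=q\,\pi[d_io_jL_j]=M_{ij}(1-e^{-\Psi_{ij}}).$$
Also $R_{ii}=M_{ii}+\pi[b_i]$.

Now $1-e^{-x}=\sinh x-(\cosh x-1)$. Both $\sinh x$ and $\cosh x-1$ have nonnegative Taylor coefficients, so applying either entrywise to $\Psi$ gives a PSD matrix. With $\eta=3/\ell$, it follows that
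$$R+\eta\Gamma\preceq\Delta+Q, \tag{7}$$
where $Q=M\circ\sinh(\Psi)\succeq0$ and $\Delta$ is diagonal with
$$\Delta_{ii}=\pi[b_i]+M_{ii}e^{-\Psi_{ii}}+\eta\Gamma_{ii}>0.$$

**The time average.** Expand $o=\sum_m\alpha_m\psi_m$ in orthonormal eigenfunctions of $-\mathcal L$, with eigenvalues $\lambda_m\ge0$ and coefficients $\alpha_m\in\mathbb R^n$. The matrices $\pi[oo^\top]$, $\Gamma$, $R$ and $V$ are sums of the $\alpha_m\alpha_m^\top$ with respective coefficients
$$1,\qquad\lambda_m,\qquad\lambda_m^2,\qquad k(\lambda_m\ell),$$
where
$$k(x)=\int_0^1\!\!\int_0^1e^{-x|u-u'|}\,du\,du'=\frac{2(x-1+e^{-x})}{x^2}.$$

We have $k(x)\le3/(3+x)$. This is equivalent to $e^x(x^2-4x+6)-6-2x\ge0$. The left side and its derivative vanish at $0$, and its second derivative is $x^2e^x$. Thus $1-k(\lambda\ell)\ge\lambda/(\lambda+\eta)$.

For real $A,A'$, completing the square gives
$$\frac{\lambda}{\lambda+\eta}A^2\ge2\lambda AA'-\lambda(\lambda+\eta)A'^2.$$
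Take $A=\langle f,\alpha_m\rangle$ and $A'=\langle f',\alpha_m\rangle$ for $f,f'\in\mathbb R^n$. Summing over $m$ and using (7),
$$f^\top\big(\pi[oo^\top]-V\big)f\ge2f^\top\Gamma f'-f'^\top(\Delta+Q)f'.$$
The choice $f'=(\Delta+Q)^{-1}\Gamma f$ yields
$$V\preceq\pi[oo^\top]-\Gamma(\Delta+Q)^{-1}\Gamma.$$
The matrix claims of the lemma therefore hold with
$$G=\Gamma\Delta^{-1}\Gamma,\qquad U=\pi[oo^\top]-G,\qquad N=G-\Gamma(\Delta+Q)^{-1}\Gamma.$$

**The diagonals.** We have $\Gamma_{ii}/\Delta_{ii}\le1/(1-q)$ and $(\Delta+Q)^{-1}\succeq\Delta^{-1}-\Delta^{-1}Q\Delta^{-1}$. Hence
$$2\Gamma_{ii}-\Delta_{ii}\le G_{ii}\le\frac{\Gamma_{ii}}{1-q},\qquad N_{ii}\le\frac{M_{ii}\sinh\Psi_{ii}}{(1-q)^2}.$$

Averaging a posterior expectation over $s$ gives the expectation under (1). On $b_i=0$ we have $L_i=\exp(\langle\xi,g_i\rangle-\Psi_{ii}/2)$, whose second moment is $e^{\Psi_{ii}}$. Therefore
$$\mathbb E\,\pi[o_i^2]=\frac1{1-q},\quad \mathbb E\Gamma_{ii}=\frac q{1-q},\quad \mathbb EM_{ii}=\frac{q^2e^{\Psi_{ii}}}{1-q},\quad \mathbb E\Delta_{ii}=\frac{(1+\eta)q}{1-q}.$$
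These identities give the bound on $\mathbb EG_{ii}$, together with
$$\mathbb EU_{ii}\le1+\frac{\eta q}{1-q}=1+\frac1T,\qquad 2\,\mathbb EN_{ii}\le\frac{q^2(e^{2\Psi_{ii}}-1)}{(1-q)^3}\le\frac\rho T.$$
This proves (5). ∎

**Lemma 3.** *Suppose $0\preceq V_t\preceq U_t+N_t$ and $0\preceq N_t\preceq G_t$, with $G_t$ diagonal. Put $X_{t,i}=(U_t+2N_t)_{ii}\ge0$ and*
$$B_i=\prod_tX_{t,i}+\sum_t(G_t)_{ii}\prod_{u\ne t}X_{u,i}.$$
*Then for every $f\in\mathbb R^n$,*
$$f^\top\Big(\bigodot_tV_t\Big)f\le\sum_{i\ne j}f_if_j\prod_t(U_t)_{ij}+\sum_if_i^2B_i. \tag{8}$$

*Proof.* Let $H_t=U_t+N_t\succeq0$. By Schur's theorem, $\bigodot_tV_t\preceq\bigodot_tH_t$.

For $A\subseteq[T]$, let $F_A\succeq0$ be the entrywise product of the $N_t$ with $t\in A$ and the $H_t$ with $t\notin A$. Expanding $U_t=H_t-N_t$ gives $\bigodot_tU_t=\sum_A(-1)^{|A|}F_A$. Hence
$$\bigodot_tH_t-\bigodot_tU_t\preceq\sum_t\sum_{A\ni t}F_A=\sum_tN_t\circ\bigodot_{u\ne t}(H_u+N_u)\preceq\sum_tG_t\circ\bigodot_{u\ne t}(H_u+N_u).$$
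The last matrix is diagonal, and its $i$th entry is the second term of $B_i$. Finally, $|(U_t)_{ii}|\le(H_t+N_t)_{ii}=X_{t,i}$. So the $i$th diagonal entry of $\bigodot_tU_t$ is at most the first term of $B_i$. ∎

*Proof of Theorem 1.* Condition on the trainer's randomness. Given $(D,S)$, all maps $g_t$ are fixed and the joint law of the batches factorizes over $t$. The batches are thus independent, with laws $\pi_t$ given by (3). Therefore
$$\mathbb E[W_i\mid D,S]=\prod_t\pi_t[o_i],\qquad \mathbb E[WW^\top\mid D,S]=\bigodot_tV_t.$$

Apply Lemma 2 at each step. The variables $X_{t,i}$ and $(G_t)_{ii}$ are nonnegative functions of $(D,s_1,\dots,s_t)$. The bounds (5) hold conditionally on $(D,s_1,\dots,s_{t-1})$. Taking conditional expectations backwards from step $T$ gives
$$\mathbb EB_i\le\Big(1+\frac{Tq}{(1-q)^2}\Big)\Big(1+\frac{1+\rho}T\Big)^T\le\Lambda. \tag{9}$$

For $A\subseteq[n]$, let $\mathbb P_A$ be the law of the run in which the records in $A$ are never sampled. Multiplying the Bernoulli law of a batch by $\prod_{i\in A}o_i$ gives its law under $\mathbb P_A$. Hence the likelihood ratio of $(D,S)$ is
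$$\frac{d\mathbb P_A}{d\mathbb P}(D,S)=\prod_t\pi_t\Big[\prod_{i\in A}o_i\Big]. \tag{10}$$

Let $f=f(D,S)\in[-1,1]^n$ vanish outside $I_c$. Combining (8), (9) and (10),
$$\mathbb E\Big[\Big(\sum_iW_if_i\Big)^2\Big]\le\sum_{i\ne j}\mathbb E_{\{i,j\}}[f_if_j]+\Lambda n_c. \tag{11}$$

First take $f_i=h(z_i)-p_c(h)$ on $I_c$. Under $\mathbb P_{\{i,j\}}$, the variables $z_i$, $z_j$ and $h$ are independent. Every cross term in (11) vanishes, which proves the first inequality in (4).

Next take $f_i=1$ on $I_c$. Then (11) gives $\mathbb EZ_c^2\le n_c(n_c-1)+\Lambda n_c$. By (10), $\mathbb EZ_c=n_c$, and the second inequality follows.

Finally, since $|\hat p_c-p_c(h)|\le1$,
$$n_c|\hat p_c-p_c(h)|\le\Big|\sum_{i\in I_c}W_i\big(h(z_i)-p_c(h)\big)\Big|+|Z_c-n_c|.$$
Minkowski's inequality completes the proof. ∎

### C. Fairness Certification

For $\beta\in(0,1)$, define
$$w_c=\frac{\sqrt{|\mathcal C|\Lambda n_c/\beta}}{Z_c},\qquad \hat\tau=\max_{(c,c')\in\mathcal P}\big[\hat p_c-\hat p_{c'}+w_c+w_{c'}\big],$$
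with $w_c=\infty$ if $Z_c=0$. Let $n_{\min}=\min_cn_c$.

**Theorem 4.** *For every distribution and trainer, $\mathcal F(h)\le\hat\tau$ with probability at least $1-\beta$. If $n_{\min}\ge4|\mathcal C|\Lambda/\beta$, then with probability at least $1-2\beta$,*
$$\mathcal F(h)\le\hat\tau\le\mathcal F(h)+8\sqrt{\frac{|\mathcal C|\Lambda}{\beta\,n_{\min}}}.$$

*Proof.* By (4), Markov's inequality and a union bound, $|\hat p_c-p_c(h)|\le w_c$ for all cells with probability at least $1-\beta$. On this event,
$$\mathcal F(h)\le\hat\tau\le\mathcal F(h)+4\max_cw_c.$$
Under the size condition, $\Pr(Z_c<n_c/2)\le4\Lambda/n_c\le\beta/|\mathcal C|$. A second union bound gives the result. ∎

**Remark 1.** ReBatch runs after training, so the model keeps its utility and its DP guarantee. The weights do not depend on $h$. One computation therefore serves any checkpoint, threshold or metric chosen from the transcript, with a union bound if several are certified together.

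**Remark 2.** The two sources of randomness in DPSGD play different roles in (2). Gaussian noise keeps each weight's second moment bounded, through $\rho$. Subsampling limits the dependence among the weights, through $\kappa/(1-q)^2$.

## V. Lower Bounds and Tightness

We consider one cell of $n$ records and write $p(h)$ for its rate. If we add a second group that has zero gradients and is always rejected, then $\mathcal F(h)=p(h)$. The bounds below therefore also limit fairness certificates.

**Theorem 5.** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge2$, $q\in(0,1]$, $\sigma>0$ and $T\ge2\lceil\log_2n\rceil$. For every auditor $\hat p$, there are a distribution and a trainer such that, with probability at least $1/3$,*
$$|\hat p-p(h)|\ge c_0\min\Big\{\sqrt{\frac{\kappa}{(1-q)n}},\ \frac{\mu}{\log n},\ 1\Big\}.$$
*The first term is infinite when $q=1$.*

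*Proof.* The trainer will find a direction in which the population mean is nonzero but each of its stage-wise measurements is exactly zero. The auditor then cannot tell the sign of that mean.

**Construction.** Put $m=\lceil\log_2n\rceil$ and
$$\alpha=10^{-3}\min\Big\{\sqrt{\frac{\kappa}{(1-q)n}},\ \frac\mu m,\ 1\Big\}.$$
Let $d_k=200m\,2^{m-k}$ for $1\le k\le m$, and let $d_{m+1}=1$. Note that $d_1\ge n$ and $\sum_{k\le m}1/d_k\le1/(100m)$.

Draw $\theta$ uniformly from the sphere of radius $\alpha$ in $\mathbb R^{d_1}$. The features have law $\mathcal N(\theta,I)$, and the trainer knows $\theta$.

There are $m$ stages. Stage $k<m$ has $T_k=\lfloor T/(2m)\rfloor\ge T/(4m)$ steps, and stage $m$ has $T_m=\lceil T/2\rceil$ steps. Any remaining steps use $g_t=0$.

Start with $E_1=\mathbb R^{d_1}$ and $\theta_1=\theta$. Let $\Pi_k$ be the orthogonal projection onto $E_k$. Throughout stage $k$, let $g_t(x)$ be $\Pi_kx/(3\sigma\sqrt{d_k})$, clipped to norm $1/\sigma$. At the end of the stage, the trainer computes
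$$Y_k=\frac{3\sigma\sqrt{d_k}}{qT_k}\,\Pi_k\sum_{t\text{ in stage }k}s_t.$$
Let $\theta_{k+1}$ be the component of $\theta_k$ orthogonal to $Y_k$. Choose $E_{k+1}$ uniformly among the $d_{k+1}$-dimensional subspaces of $E_k\cap Y_k^\perp$ that contain $\theta_{k+1}$. By induction, $\theta_k=\Pi_k\theta$.

Finally, choose one of the two unit vectors $e$ in the line $E_{m+1}$ by a fair coin. Release $h(x)=\mathbf 1\{\langle e,x\rangle\ge0\}$. Then
$$p(h)=\Phi(\gamma),\qquad \gamma=\langle\theta,e\rangle=\pm\|\theta_{m+1}\|.$$

We analyze the experiment without clipping, and show below that it almost always agrees with the actual run.

**Matrix form.** Let $N_{k,i}\sim\mathrm{Bin}(T_k,q)$ count the appearances of record $i$ in stage $k$. Let $\zeta_k=T_k^{-1/2}\sum_{t\text{ in stage }k}\xi_t$. Form the matrix $X$ with rows $x_1,\dots,x_n,\zeta_1,\dots,\zeta_m$. Then
$$X=\iota\,\theta^\top+\Xi,$$
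where $\Xi$ has independent standard Gaussian entries and $\iota$ consists of $n$ ones followed by $m$ zeros.

We have $Y_k=\Pi_kX^\top c_k$, where the first $n$ entries of $c_k$ are $N_{k,i}/(qT_k)$. Its entry $n+k$ is $3\sigma\sqrt{d_k}/(q\sqrt{T_k})$, and its other entries vanish. In particular, the $c_k$ are linearly independent.

Let $\iota_k$ be the component of $\iota$ orthogonal to $c_1,\dots,c_k$, and put $J_k=\|\iota_k\|^2$. Then $J_0=n$, and for $k\ge1$,
$$\mathbb EJ_k\le\mathbb E\|\iota-c_k\|^2=\frac T{T_k}\Big(\frac{(1-q)n}{\kappa}+\frac{9d_k}{\mu^2}\Big).$$
Thus $\alpha^2\mathbb EJ_k\le10^{-6}(T/T_k)(1+9d_k/m^2)$, which gives
$$\sum_{k=1}^m\frac{\alpha^2\mathbb EJ_{k-1}}{d_k}\le10^{-6}(1+0.04+72)<10^{-4},\qquad \alpha^2\mathbb EJ_m\le0.0037. \tag{12}$$

The independence statements below are conditional on the counts $N_{k,i}$. By construction, $\Pi_kX^\top c_j=\Pi_kY_j=0$ for $j<k$. Take any vector $u$ determined by the counts, and let $u'$ be its component orthogonal to $c_1,\dots,c_{k-1}$. Then
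$$\Pi_kX^\top u=\langle\iota_{k-1},u'\rangle\,\theta_k+\Pi_k\Xi^\top u'. \tag{13}$$
Moreover, $\Xi^\top u'\sim\mathcal N(0,\|u'\|^2I)$ is independent of $(\theta,E_k)$. This is because $E_k$ depends on $\Xi$ only through $\Xi^\top c_1,\dots,\Xi^\top c_{k-1}$.

**Clipping is rare.** By (12), outside an event of probability $10^{-4}$ we have $\alpha^2J_{k-1}\le d_k$ for all $k\le m$. Apply (13) to the $i$th coordinate vector, so that the left side is $\Pi_kx_i$. The first term on the right has norm at most $\sqrt{d_k}$. By Gaussian concentration, the second has norm above $2\sqrt{d_k}$ with probability at most $e^{-d_k/2}$. The clipped and unclipped experiments therefore agree except with probability at most
$$10^{-4}+nm\,e^{-100m}<0.001.$$

**The population mean remains large.** Let $\omega_k$ be the angle between $Y_k$ and $\theta_k$. By (13) with $u=c_k$, the vector $Y_k$ is proportional to $A\theta_k$ plus an independent standard Gaussian vector in $E_k$, where $A^2\le J_{k-1}$. The component of this sum orthogonal to $\theta_k$ has a $\chi^2_{d_k-1}$ squared norm and is independent of the parallel component. Hence
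$$\mathbb E\cos^2\omega_k\le\frac{\alpha^2\mathbb EJ_{k-1}+1}{d_k-3}.$$
By (12), these expectations sum to at most $0.0202$. Also
$$\gamma^2=\alpha^2\prod_k(1-\cos^2\omega_k)\ge\alpha^2\Big(1-\sum_k\cos^2\omega_k\Big).$$
Markov's inequality gives $|\gamma|\ge\alpha/2$ except with probability at most $0.027$.

**The sign is hidden.** Let $\mathcal R$ consist of the counts, all subspaces $E_k$, the vector $e$, and $X(I-ee^\top)$. The log can be simulated from $(\mathcal R,Xe)$ without knowing $\theta$. Indeed, the trainer uses only stage sums, so the individual batches and noise vectors can be drawn conditionally on the counts and the $\zeta_k$.

We claim that $(\gamma,\mathcal R)$ and $(-\gamma,\mathcal R)$ have the same law. Given the counts, the law of $\Omega=(\theta,X,E_1,\dots,E_{m+1})$ is invariant under orthogonal maps of $\mathbb R^{d_1}$. Let $H_\Omega$ be the reflection that negates the line $E_{m+1}$. For an independent Haar orthogonal matrix $O$,
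$$\Omega\overset d=OH_\Omega\Omega=H_{O\Omega}\,O\Omega\overset d=H_\Omega\Omega.$$
The first equality holds because $OH_\Omega$ is Haar distributed given $\Omega$. The reflection preserves every $E_k$ and $X(I-ee^\top)$, and it negates the component of $\theta$ along $E_{m+1}$. Since $e$ is chosen from that line by a fresh coin, the claim follows.

Let $\Pi_\perp$ project $\mathbb R^{n+m}$ onto the orthogonal complement of $c_1,\dots,c_m$. For every $k$, we have $\langle c_k,Xe\rangle=\langle Y_k,e\rangle=0$. Therefore
$$Xe=\gamma\,\iota_m+\Pi_\perp\Xi e.$$
The matrix $\Pi_\perp\Xi$ is independent of $\theta$, the subspaces, $e$ and $(I-\Pi_\perp)\Xi$ jointly. Given these, its components along $e$ and orthogonal to $e$ are independent. So, given $(\gamma,\mathcal R)$, the vector $Xe$ is Gaussian on the range of $\Pi_\perp$, with mean $\gamma\iota_m$ and identity covariance.

Even when $|\gamma|$ is revealed, guessing the sign of $\gamma$ is thus a test between two equally likely Gaussians with means $\pm|\gamma|\iota_m$. By (12), every guess is wrong with probability at least
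$$\mathbb E\,\Phi\big(-|\gamma|\sqrt{J_m}\big)\ge\frac12-\sqrt{\frac{\alpha^2\mathbb EJ_m}{2\pi}}\ge0.475.$$

Apply this to the guess that $\gamma>0$ exactly when $\hat p\ge1/2$. If the guess is wrong and $|\gamma|\ge\alpha/2$, then
$$|\hat p-p(h)|\ge\Phi(\alpha/2)-\tfrac12\ge\alpha/6.$$
In the actual run, this happens with probability at least $0.475-0.027-0.001>1/3$. Some fixed $\theta$ attains at least this probability, which proves the theorem. ∎

**Remark 3.** Take a constant budget with $q\le1/2$, $\sigma\ge1$ and $T\ge2\lceil\log_2n\rceil$. Theorems 1 and 5 show that the minimax root-mean-square error is
$$\Theta\big(\sqrt{\kappa/n}\big)\qquad\text{for }1\le\kappa\le n/\log^2n.$$
With $q=1$ and the same $\mu$, it is $\Omega(1/\log n)$. Two training procedures with comparable privacy can therefore differ sharply in how well their models can be certified.

The next result shows that the training average must be corrected, and that the budget cannot be arbitrarily large.

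**Proposition 6.**

*(a) Fix $q$, $\sigma$ and $T$. There is a sequence of distributions and trainers for which $p(h)-n^{-1}\sum_ih(z_i)$ converges in probability, as $n\to\infty$, to a number at least*
$$(1-e^{-\kappa/8})\big(\Phi(\mu/2)-\tfrac12\big).$$

*(b) If $\min\{\kappa,\mu^2\}\ge8\ln(20n)$, then every auditor has, for some distribution and trainer, error at least $1/5$ with probability at least $1/3$.*

The proof is in Appendix A. For $q\le1/2$, $\sigma\ge1$ and $\kappa\le\sqrt n$, Theorem 1 gives vanishing error while $\mu^2$ is at most a small constant times $\log n$. Since $\kappa\ge\mu^2$ in this regime, part (b) places the threshold for certification at $\mu^2=\Theta(\log n)$.

## VI. Discussion

The certificate is intended for the data holder or a trusted auditor. We do not prove that $\hat\tau$ itself is differentially private. Publishing it, or making the model's release depend on it, needs a separate privacy analysis.

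The results are theoretical, and we report no experiments. ReBatch costs considerably more than training, and Theorem 4 depends polynomially on $1/\beta$. An organization that plans ahead can obtain the same order of accuracy by withholding about a $1/\kappa$ fraction of each group. Theorem 1 shows that it can instead train on those records, and it applies to completed runs whose logs were kept.

Optimality holds over all trainers in Definition 2, including those that use prior knowledge of $P$. Particular architectures may allow better rates. Exponential tail bounds and a matching upper bound for full batches remain open.

## VII. Conclusion

At a constant privacy budget, the randomness already present in subsampled DPSGD suffices to certify the population fairness of the released model with vanishing error. ReBatch does so by resampling batches from their posterior and reweighting the training records. Its error of order $\sqrt{\kappa/n}$ is independent of the model and is minimax optimal in the range of Remark 3.

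## Appendix A. Proof of Proposition 6

We use the standard membership-inference example with orthogonal gradients. Fix bits $u_1,\dots,u_M$. A record has features $(j,u_j)$, with $j$ uniform on $[M]$. At every step, the gradient at a point with index $j$ is the $j$th coordinate vector divided by $\sigma$.

Call $j$ *low* if coordinate $j$ of $\sum_ts_t$ is at most zero. For $\nu\in\{0,1\}$, consider the model
$$h_\nu(j,u)=\mathbf 1\{j\text{ is low and }u=u_j\oplus\nu\}.$$
Then $p(h_0)$ is the fraction of low indices, and $p(h_1)=0$.

Given $D$, the events that different indices are low are independent. An index absent from $D$ is low with probability $1/2$. An index appearing once is low with probability
$$p_{\rm in}=\mathbb E\,\Phi\Big(-\frac{N}{\sigma\sqrt T}\Big),\qquad N\sim\mathrm{Bin}(T,q),$$
and further appearances only decrease this probability. The Chernoff bound gives $\Pr(N<\kappa/2)\le e^{-\kappa/8}$. Together with $\Phi(-x)\le e^{-x^2/2}/2$ for $x\ge0$, this yields
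$$\tfrac12-p_{\rm in}\ge(1-e^{-\kappa/8})\big(\Phi(\mu/2)-\tfrac12\big),\qquad p_{\rm in}\le\tfrac12\big(e^{-\kappa/8}+e^{-\mu^2/8}\big).$$

(a) Take $M=n^3$ and release $h_0$. The training indices are distinct with probability at least $1-1/n$. By the law of large numbers, the training average tends to $p_{\rm in}$ and $p(h_0)$ tends to $1/2$.

(b) The hypothesis gives $np_{\rm in}\le1/20$. Hence no training index is low with probability at least $19/20$.

Draw the bits $u_j$ independently and uniformly. They are independent of the training indices, batches and noise. The log contains $u_j$ for training indices and $u_j\oplus\nu$ for low indices, and depends on the bits in no other way. When these two sets are disjoint, the conditional law of the log does not depend on $\nu$. The two laws of the log are therefore within total variation distance $1/20$, so
$$\Pr_{\nu=0}(\hat p<1/5)+\Pr_{\nu=1}(\hat p\ge1/5)\ge19/20.$$

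For large $M$, we have $p(h_0)\ge2/5$ with probability at least $19/20$. The two probabilities of an error of at least $1/5$ then sum to at least $9/10$. One of them exceeds $1/3$, and averaging gives a fixed choice of bits for which it still does. ∎
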